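# Two Algorithms for Matroid Intersection with Real Weights and Subquadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract:

Let M₁ and M₂ be matroids on n elements carrying arbitrary real weights, and let r be the smaller rank. Brezovec, Cornuéjols and Glover find a heaviest common independent set in time O(nr(r + c + log n)), using O(nr) calls to a circuit routine of complexity c. We give a deterministic, strongly polynomial algorithm that makes Õ(n^{11/6}) such calls and runs in time Õ(n^{11/6}(n + c)). With a rank oracle instead, it makes Õ(n^{7/4}) queries. A second, randomized algorithm makes Õ(nr^{13/14}) circuit queries in expectation, for all n and r; its other work is strongly polynomial in expectation. Both algorithms are exact, and no bound depends on the weights. The circuit routine of each matroid must accept every independent set of that matroid. The notation Õ hides powers of log n.

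## 1. Introduction:

We are given matroids M₁ and M₂ on a set E of n elements, and weights w : E → ℝ. We seek a set of greatest weight that is independent in both. In problem (Pₖ) the set must have exactly k elements. We write r for the smaller rank.

A **rank query** returns the rank of a set in one matroid. A **circuit query** takes a set I independent in Mᵢ and an element e, and returns the circuit of I + e or reports that there is none. Brezovec, Cornuéjols and Glover [1985] solve both problems with O(nr) circuit queries. They only query sets I that are independent in both matroids, whereas we use the oracle as just defined.

Later improvements depend on the size of the weights. For integers bounded by w_max there are the scaling algorithms of Fujishige and Zhang [1995] and Shigeno and Iwata [1995], and the cutting plane method of Lee, Sidford and Wong [2015]. Tu [2022] uses Õ(nr^{3/4} log w_max) rank queries and asks whether the dependence on w_max can be removed. Ene and Nguyen [2026] use Õ(nr log w_max) independence queries, and still list the algorithm of Brezovec et al. as the best strongly polynomial one. Nearly linear query bounds are known for approximation; see Terao [2026].

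Our first algorithm makes Õ(n^{7/4}) rank queries or Õ(n^{11/6}) circuit queries (Theorem 5). When r is proportional to n, it matches Tu's bound without the factor log w_max, and it improves the running time of Brezovec et al. by nearly n^{1/6}. Our second algorithm saves a power of r in circuit queries for every n and r (Theorem 7). We claim no new bound for independence oracles.

The first algorithm uses the weight splitting of Frank [1981]. As in Tardos [1985], it makes a constraint permanent once an approximate dual solution shows that it is tight. To avoid paying for every scale on the whole ground set, it chooses potentials under which few elements have large residual weight, and treats these recursively inside a small set. This introduces errors, but so few that shortest augmenting paths can correct them all at the end. Borrowed tools are credited where they appear.

## 2. Preliminary Results:

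Add r artificial elements of weight 0, free in both matroids, and truncate to rank r. For (Pₖ), add k such elements of weight −1 − 2Σ|w(e)| and truncate to rank k. We now seek a heaviest common base, and one common base is known. The size n at most doubles, and we assume that it exceeds a suitable constant.

All matroids below are direct sums of minors of these two. The ground sets of the summands are called **blocks**. For each block we store the independent set that was contracted, so a query inside one block costs one original query. Given a base, an element e and an ordered list, binary search finds the first member of the list exchangeable with e in O(log n) rank queries (Chakrabarty et al. [2019], Nguyen [2019]). Only the block of e is involved.

A **pair** consists of a base B₁ of M₁ and a base B₂ of M₂, possibly of different sizes. Let z be the incidence vector of B₁ minus that of B₂. The **imbalance** on W is the number of e in W with z(e) ≠ 0, and the pair is **balanced** on W if there are none. With r₁ and r₂ the rank functions, and maxima taken over all pairs, put

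f⁺(S) = max z(S) = r₁(S) + r₂(E − S) − r₂(E),  f⁻(S) = max(−z(S)).

Interchanging the matroids interchanges f⁺ and f⁻, so each statement below has a mirror image.

A **splitting** of w is a decomposition w = u + v. A pair is **best** if B₁ is u-maximum and B₂ is v-maximum. The **gap** of a pair is the amount by which u(B₁) + v(B₂) falls short of its value for a best pair. Changing (u, v) changes the gap by at most the ℓ₁ norm of the change. A best pair with B₁ = B₂ is an optimal common base. We say that u **moves** by at most D if no coordinate changes by more than D.

**Lemma 1:** Let B be a base of a matroid and let x, y be weight vectors.

(a) Suppose B is x-maximum and y = x outside X. Let B′ be the greedy base for y, with ties broken in favor of B. If y ≥ x then B′ ⊆ B ∪ X. If y ≤ x then B′ ⊇ B − X.

(b) Suppose x(B) is within δ of the maximum, and every value of y − x on S exceeds every value outside S by more than δ. Then every y-maximum base has at least |B ∩ S| elements in S.

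**Proof:** (a) If y ≥ x, an element e outside B ∪ X is spanned by members of B of x-weight at least x(e), and these precede e. If y ≤ x and e is in B − X, each predecessor of e lies in B or has larger x-weight, and so is spanned by B − e.

(b) After adding a constant, y − x ≤ 0 outside S and y − x ≥ γ + ε on S, where γ > δ and ε > 0. A maximum base for x + γχ_S has at least |B ∩ S| elements in S, since otherwise B would be heavier. Two applications of (a) give a maximum base A′ for y − εχ_S with the same property. If A is y-maximum, adding the optimality inequalities for A and A′ gives |A ∩ S| ≥ |A′ ∩ S|. □

The **exchange digraph** of a pair has two types of arcs. There is an arc (x, y) of length u(x) − u(y) when B₁ − x + y is another base of M₁. There is an arc (x, y) of length v(y) − v(x) when B₂ + x − y is another base of M₂. To **push** along an arc is to make this exchange, which transfers one unit of z from x to y. A pair is best exactly when no length is negative. Also,

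no arc leaves Z if and only if z(Z) = −f⁻(Z),  (1)

since both conditions say that B₁ − Z spans E − Z in M₁ and B₂ ∩ Z spans Z in M₂.

The next lemma is the augmentation of Fujishige and Zhang, restricted to a set W.

**Lemma 2:** Let |E| = m and W ⊆ E. Suppose a best pair has j > 0 elements of W with z = 1. With Õ(m) queries we can either find Z ⊆ W with f⁻(Z) = −j, or change the splitting on W and find a best pair of smaller imbalance on W.

If some pair is balanced on W and has gap δ, then repeating this step and its mirror image gives a best pair balanced on W, and moves u by at most δ.

**Proof:** Call these j elements sources. The targets are the elements with z = −1 and those outside W. If no target is reachable from a source, apply (1) to the reachable set.

Otherwise take a shortest source-target path, of length D, with the fewest arcs. Let d(e) be the distance from the sources, capped at D. Subtract D − d from u and add it to v. Nothing changes outside W, all lengths remain nonnegative, and the arcs of the path get length 0. No arc of length 0 shortcuts the path. Hence its arcs of the first type form the only perfect exchange matching between their ends, in the matroid of u-maximum bases. Exchanges forming a unique matching can be made simultaneously (Brezovec et al. [1985], Lemma 3). The same holds for the second type. This transfers one unit of z from a source to a target.

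The value u(B₁) + v(B₂) of a best pair falls by at least D, while that of a balanced pair is unchanged. A balanced pair also forces f^± ≥ 0 on subsets of W. This proves the last assertion.

With circuit queries we build the whole digraph. With rank queries we use a theorem of Eppstein [1995]: for any function on pairs from two changing sets of total size m, a minimizing pair can be maintained with O(log² m) amortized nearest neighbor searches per update. As in geometric matching (Agarwal, Efrat and Sharir [1999]), we apply it to the settled and unsettled nodes in Dijkstra's algorithm, once for each type of arc. The tentative distance through an arc, with ties broken by the number of arcs, is a term depending on the tail plus a term depending on the head. So a nearest neighbor search in either direction is one binary search. □

Put Q(m) = m^{3/2} for rank queries and Q(m) = m^{5/3} for circuit queries. The next proof uses the auction of Shigeno and Iwata, batched for circuit queries as in Blikstad and Tu [2025].

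**Lemma 3:** Let |E| = m and W ⊆ E. Each of the following takes Õ(Q(m)) queries.

(a) Suppose some pair is balanced on W and has gap at most δ. Change the splitting on W, moving u by at most (m + 2)δ, and find a pair balanced on W with gap at most δ/2.

(b) Find minimizers Z⁺ of f⁺ and Z⁻ of f⁻ among the subsets of W, and a pair whose imbalance on W has the least possible value, −f⁺(Z⁺) − f⁻(Z⁻).

**Proof:** Let d = ⌈Q(m)/m⌉, L = ⌈m/d⌉ and η > 0. Suppose a pair A has imbalance j on W and gap at most 2mη. Give each element a counter q(e), initially 0, and maintain a best pair for

u′ = u − η⌊q/2⌋,  v′ = v + η⌈q/2⌉.

First, while at least d elements of W have z = 1 and q < 2L, increase the counters of some of them by one. Then, while at least d elements of W have z = −1 and q > −2L, decrease the counters of some of them by one. Update the bases by Lemma 1(a). A counter change alters only one of u′(e) and v′(e), so B₁ − B₂ gains no element in the second stage.

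There are O(mL) counter changes. With rank queries we make them singly, at one binary search each. With circuit queries we change all eligible counters together and run the greedy algorithm, O(mL/d) times in all. Either way the cost is Õ(Q(m)).

Comparing the final pair with A gives Σ⌊q(e)/2⌋z(e) ≤ Lj + 3m. All but 2d of the unbalanced elements of W contribute L to this sum, and the others contribute at least −L. So the imbalance is at most j + 7d.

For (a), we may assume δ > 0. Take η = δ/(2m) and j = 0, and finish with Lemma 2. Restoring the sum u + v then changes each v(e) by at most η, so the gap is at most δ/2. The auction moves u by at most δ/2 and leaves A with gap at most (m + 1)δ, which bounds the remaining movement.

For (b), take u = v = 0, η = 1 and j minimum. After the auction, apply Lemma 2 and its mirror image with zero weights until neither augments. There are at most 7d augmentations. The sets returned, or ∅ when there is no source, attain the bounds that the pair imposes on f⁺ and f⁻. □

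We use three operations on the matroids, each with a **loss**. They refer to a current splitting, a pair of gap at most δ, and a set W.

*Refining with threshold θ* has loss 0. Sort each block of M₁ by decreasing u and each block of M₂ by decreasing v. Cut each list into **θ-classes** wherever consecutive values differ by more than θ. Each class becomes a block, with the earlier classes of its list contracted and the later ones deleted. A pair of gap at most θ is a pair of the refined matroids, and every pair of the refined matroids has gap at most 2n²θ. Both facts follow by writing the gap of a block as the integral over t of rank{u > t} − |B₁ ∩ {u > t}|, and likewise for v.

*Discarding e* has loss 1. In each Mᵢ, contract e if it is in Bᵢ and delete it otherwise.

*Splitting off S*, where S ⊆ W and the pair is balanced on W, has loss min(f⁺(S), f⁻(S)). Replace Mᵢ by the direct sum of (Mᵢ/(Bᵢ − S))|S and (Mᵢ/(Bᵢ ∩ S))|(E − S).

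The last two operations do not increase the gap. The **spread** of a vector is its largest value minus its smallest.

**Lemma 4:** Consider one operation, and vectors u* and v*.

(i) For a refinement, assume that u* − u and v* − v have spread at most θ.

(ii) For a split of loss f⁺(S), assume that u* − u is larger on S than outside, and v* − v is smaller on S than outside, both by more than δ. For a split of loss f⁻(S), assume the reverse.

Then, for any order in which u* is nonincreasing, the number of elements in which the greedy base of M₁ changes is at most four times the loss. The same holds for v* and M₂.

**Proof:** In a refinement the order respects the classes, so the greedy base is unchanged. Deleting or contracting one element changes it in at most two elements.

Consider a split of loss g = f⁺(S). Since z(S) = 0,

g = (r₁(S) − |B₁ ∩ S|) + (r₂(E − S) − |B₂ − S|),

and both terms are nonnegative. Let A° be the greedy base of M₁|S ⊕ M₁/S. The greedy bases before and after the split are both contained in A° on S, and both contain A° outside S. Both have at least |B₁ ∩ S| ≥ r₁(S) − g elements in S, the first by Lemma 1(b). So each differs from A° in at most 2g elements. For M₂, use E − S in place of S. □

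The next lemma follows the reweighting method of Räcke [2008].

**Lemma 5:** In a multigraph with m ≤ n edges we can find m spanning forests, in Õ(m²) operations, such that each edge lies on at most λ = O(log³ n) fundamental cycles on average over the forests.

**Proof:** Given positive edge lengths on a connected multigraph, Elkin et al. [2008] construct in nearly linear time a spanning tree of average stretch O(log³ n). The stretch of an edge is the tree distance between its ends divided by its length.

Given lengths l with total T, replace each edge e by ⌈m·l(e)/T⌉ copies and apply this to each component. The fundamental cycles of the original edges then have total length O(T log³ n). Thus Σ l(e)t(e) = O(T log³ n), where t(e) ≤ m counts the cycles through e.

Start with l = 1, and repeat m times, multiplying l(e) by 1 + t(e)/m ≥ 2^{t(e)/m} each time. The final total is at most m·exp(O(log³ n)). Taking logarithms bounds the average of each t(e). □

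Call a set **regular** if each block of either matroid lies inside it or has at least a fifth of its elements outside it. We *complete* a set by repeatedly adding blocks that violate this condition. Each element lies in two blocks, so completion supplies at most 2/5 of the resulting set.

The last lemma combines matroid push-relabel (Frank and Miklós [2012]) with the trimming method of Saranurak and Wang [2019].

**Lemma 6:** Suppose |E| = m, a common base is given, κ and N are positive integers, and |X| ≤ 2κ. We can find a regular set W′ with |W′| ≤ 12κN, and sets U⁺ and U⁻ between X and W′, such that for both signs and all S ⊆ E,

f^±(U^± ∪ S) ≥ f^±(U^±) − (|S − W′| + κ)/N.  (2)

This takes Õ(m + κN³) rank queries or Õ(mN⁴) circuit queries.

**Proof:** We describe the process for U = U⁻. Its mirror image produces U⁺. The two processes share W′, which contains both sets and is completed whenever it grows.

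Start with U = X. By Lemma 1(a), lowering X in M₁ and raising it in M₂ turns the common base into a pair with no arc leaving X. Outside X this pair has z ≥ 0, with sum at most |X|. Make N copies of it.

For e outside U, its *load* is the sum of z(e) over the copies. Its *capacity* is 0 in W′ and 1 elsewhere. It is *active* if its load exceeds its capacity, and the difference is its *surplus*. It also has a label a(e), initially 0. We maintain a(x) ≤ a(y) + 1 on all arcs (x, y) with both ends outside U, and call such an arc *admissible* if equality holds.

While either process has total surplus above κ, we work on that process. An active element pushes along an admissible arc in some copy. If it has none, its label rises by one.

Suppose a push along (x, y) creates an arc (p, q). By circuit elimination, p = y or (p, y) was an arc, and q = x or (x, q) was an arc, of the same type. So a(p) ≤ a(y) + 1 = a(x) ≤ a(q) + 1, and the labels stay valid. Moreover,

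a new admissible arc (p, q) requires that (p, y) and (x, q) were admissible.  (3)

Pushes do not change z(U), so by (1) no arc ever leaves U.

When a label reaches L = ⌈40N ln n⌉ + 2, we *trim*. There is an h ≥ 1 such that at most a fraction 1/(40N) of the nonempty set D = {e ∉ U : a(e) ≥ h} has label h. Otherwise these sets would shrink to nothing before level L. Push along arcs from D to E − U − D until none remains, and add D to U. These arcs are admissible and start at level h, and each element pushes at most twice per copy. So there are at most |D|/20 pushes.

Loads outside U are nonnegative, and an element outside W′ that has ever been active retains load at least 1. A trim therefore changes the total load outside U by at most |D|/20 − |D − W′|. Hence the trims of each process bring at most N|X| + |W′|/20 new elements into W′. Thus

|W′| ≤ |X| + 2N|X| + |W′|/10 + 2|W′|/5,

which gives |W′| ≤ 12κN. At termination, (1) gives f⁻(U ∪ S) ≥ f⁻(U) − z(S − U) in every copy. Averaging gives (2).

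The total load is always O(κN), so only O(κN) elements are ever active. There are therefore O(κNL) relabelings. Each raises Σ load·label by at most N, the trims raise it by O(κNL) in all, and each other push lowers it by one. So there are O(κN²L) pushes.

With rank queries, one binary search looks for an admissible arc with a given tail, type and copy. By (3), a failed search need not be repeated until the tail is relabeled. This gives the first bound.

With circuit queries we work in sweeps of O(mN) queries. For each copy and type, scan the nonbasic elements and query the circuit of each. Push if this reveals an admissible arc whose tail has been active throughout the sweep. By (3), an element that stays active has no admissible arc at the end, and we relabel it. The number of pushes plus N times the number of relabelings exceeds κ in each sweep, so there are O(N²L) sweeps. Each is followed by at most one trim, which takes one similar scan. □

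## 3. The First Algorithm:

Vectors that are constant on blocks do not affect which bases are maximum. Suppose w is a sum of two such vectors outside a small set X. The next theorem bounds the harm done by optimizing the splitting only near X.

**Theorem 1:** Let X ⊆ U ⊆ W′, and let α and β be constant on the blocks of M₁ and M₂, respectively. Suppose that u + v = α + β outside X, that (u, v) = (α, β) outside W′, and that some best pair has imbalance at most g on W′. Then for every S there are a set R ⊆ W′ ∪ S and a best pair with

z(S) ≥ f⁺(U ∪ R) − f⁺(U) − 2g.

**Proof:** We may assume α = β = 0. Let φ(S) be the maximum of z(S) over best pairs. This is f⁺ for the matroids of u-maximum and v-maximum bases. Put

A = {e ∉ U : u(e) > 0},  T = {e ∈ S − U : u(e) = 0}.

Both A and S − T lie in W′. In particular φ(S − T) ≥ −g.

Write rᵢ(T | C) for rᵢ(T ∪ C) − rᵢ(C). Since u = v = 0 on T,

φ(S) − φ(S − T) = r₁(T | C₁) − r₂(T | C₂),

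where C₁ = {u > 0} ∪ ({u = 0} ∩ (S − T)) and C₂ = {v > 0} ∪ ({v = 0} − S). We have C₁ ⊆ U ∪ A and C₂ ⊇ E − (U ∪ A ∪ T). By submodularity the difference is at least f⁺(U ∪ A ∪ T) − f⁺(U ∪ A).

Now take the best pair of the hypothesis. In M₁, the set A is spanned by U ∪ (B₁ ∩ A). In M₂, the set E − U − A is spanned by B₂ ∩ {v ≥ 0}, which avoids A. Hence

f⁺(U ∪ A) − f⁺(U) ≤ |B₁ ∩ A| − |B₂ ∩ A| ≤ g.

The theorem follows with R = A ∪ T. □

We now describe the algorithm. Let N = ⌈n^{1/4}⌉ for rank queries and N = ⌈n^{1/6}⌉ for circuit queries. Put ℓ = ⌈log₂ n⌉ and Λ = n^{10(ℓ+5)}. From here on n is the size of the input, and E is the current ground set.

A **call** works on a **piece**, that is, a ground set E with two matroids. It has weights w, a splitting, a regular set W ⊆ E, a pair balanced on W with gap at most δ, and a target τ ≥ 0 for the gap. The set E − W is its **hub**. The splitting is frozen on the hub. There u is constant within each block of M₁, and v within each block of M₂. The **main** θ-class of a block is the one containing its hub elements, or a largest one if it has none.

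An **outer** call has W = E, τ = 0 and the input weights. The first has u = w, the known common base, and δ = Σ|w(e)|. The calls made in Step 5 are **inner**.

Elements that are discarded or split off leave the current call and all enclosing ones. A set that is split off becomes a new piece, treated later by its own outer call. It keeps u and its part of the pair. We reset v to fit the input weights and replace δ by 2n²δ.

**Step 1.** Let m = |W| and κ = ⌊m^{3/2}/(24N|E|^{1/2})⌋. If κ = 0, reach gap 0 by Lemma 2 and return. Otherwise use Lemma 3(a) repeatedly to replace δ by δ/Λ². Return if δ ≤ τ.

**Step 2.** Refine with threshold Λδ.

**Step 3.** Let Y consist of the elements outside the main n³δ-class in at least one of their two blocks. If |Y| > κ, go to Step 1.

Otherwise, on each block of M₁ let α₀ be the value of u at a member of the main class, taken from the hub if possible. Define β₀ likewise from v. Form a multigraph H whose nodes are the blocks, with all blocks that meet the hub identified to one root. Each e in W − Y is an edge from its M₁-block to its M₂-block.

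For a spanning forest F, choose node potentials p so that α = α₀ + p and β = β₀ − p satisfy α + β = w on F. Let p vanish at the root and at one node of every other component. Let Δ be the (κ + 1)-st largest value of |w − α − β| on the edges, or 0 if there are at most κ edges. Among the forests of Lemma 5, choose one that minimizes Δ. Let X consist of Y and the edges with |w − α − β| > Δ. Then |X| ≤ 2κ.

**Step 4.** In an outer call, obtain U⁺, U⁻ and W′ from Lemma 6.

In an inner call, let U^± minimize f^± over the sets between X and W. For U⁺ this is Lemma 3(b) applied to M₁/X and M₂∖X, and U⁻ is symmetric. If one of these sets has more than κN elements, split it off and go to Step 1; the loss is at most |X| ≤ 2κ. Otherwise let W′ be the completion of U⁺ ∪ U⁻.

**Step 5.** Replace (u, v) by (α, β) outside X, and let w′ be the new sum u + v. Make an inner call with weights w′, set W′, gap bound n⁷δ and target τ′ = max(τ, Δ). When it returns, reset v = w − u.

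**Step 6.** Put θⱼ = n^{10j}τ′. Let bⱼ be the least imbalance on W after a tentative refinement with threshold θⱼ, computed by Lemma 3(b).

(a) If the call is inner or τ′ = 0, take j = 1. Adopt the pair found for θ₁ and discard its unbalanced elements in W.

(b) Otherwise take the first j with bⱼ ≤ 2bⱼ₊₁, so that j ≤ ℓ + 2. Refine with threshold θⱼ₊₁, let Z minimize f⁺, and let S be the smaller of Z and E − Z. Adopt the pair found for θⱼ, discard its unbalanced elements, and split off what remains of S.

In both cases the adopted pair has gap bound δ = 2n²θⱼ. Go to Step 1.

Several facts follow directly from these steps.

- Step 1 moves u by at most n²δ, where δ is the bound on entry.
- In Step 3, |w − α₀ − β₀| ≤ 2n⁴δ on the edges, so |p| and Δ are at most 2n⁵δ. Thus Step 5 moves u and v by at most 3n⁵δ, its gap bound is valid, and τ′ ≤ n⁷δ.
- We have |w′ − w| ≤ τ′, and targets do not decrease with depth. So the weights of a call differ from those of any enclosing call by at most nτ. Since τ < δ in Step 4, the gap bound of a new piece is valid.
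- Refinement keeps the hub elements of a block together. So W stays regular, and W′ ⊆ W.
- Since |W′| ≤ 12κN, we have |W′|/|E| ≤ ½(|W|/|E|)^{3/2}. So calls nest to depth O(log log n), and κ at least halves at each level.

A call need not pay for its hub. In a block with hub part C, choose a basis K of C, and a subset J ⊆ K that is a basis of C after W is contracted. Contract J and delete C − K. No more hub elements remain than the block has elements in W.

The traces of bases on W are unchanged, because T is such a trace exactly when T is independent and T ∪ C spans. The trace determines the weight of the base, and adding J recovers a base of the block. Taking minors on elements of W leaves K spanning C and leaves J independent over W, so this reduction is compatible with our operations. It is computed from the previous reduced matroids, or those of the caller, with linearly many queries. After padding with loops, Lemmas 2 and 3 therefore apply with O(|W|) elements.

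A **phase** of a call runs from Step 3 through the next Step 2, in which case it is *complete*, or to the end of the call.

**Theorem 2:** The sum of κ over all phases is Õ(n).

**Proof:** Mark an element when it is discarded, when it is split off, and when a refinement puts it outside the main class of a block. In the second case the size of its piece at least halves. In the third, its block shrinks to at most 4/5 of its size. So there are O(n log n) marks.

We claim that Ω(κ/λ) marks are made during a complete phase, counting its inner calls. This is clear if Step 4 splits off a set.

If |Y| > κ, the next Step 1 moves u too little to close the separations between the n³δ-classes. Step 2 cuts at all of them and makes at least |Y| marks.

Otherwise the phase reaches Step 6. Since the next Step 1 does not return, τ′ = Δ > τ. After the next Step 2, the spread of u or v on a block is at most nΛδ ≤ Δ/n¹⁹. The unmarked elements of each former block, including its hub elements, still lie in one block. So some potentials on H, zero at the root, leave a residual of at most 2Δ/n¹⁹ on every unmarked edge.

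The signed sum of residuals around a cycle does not depend on the potentials. Thus every cycle whose sum has absolute value at least Δ contains a marked edge. By the choice of Δ, each forest of Lemma 5 has more than κ such fundamental cycles. Averaging over the forests shows that more than κ/λ edges are marked.

Each mark falls in O(log log n) phases, so the complete phases contribute Õ(n). Each call has at most one incomplete phase, and each phase makes at most one inner call. The incomplete phases therefore form chains along which κ halves. A chain starts below a complete phase or in an outer call. The outer calls have total size O(n log n). □

The operations alter the problem. The next theorem shows that the alteration is proportional to the loss.

**Theorem 3:** Consider either the whole computation, or one inner call with the calls nested in it. Let w be its initial weights and g its total loss. On each resulting piece, set v = w − u and use Lemma 2 to obtain a best pair balanced outside the hub.

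We can then add a constant to u on each piece, and define u on the discarded elements, so that the following holds with v = w − u. For any order in which u is nonincreasing, the greedy bases of the initial M₁ and of the direct sum of its pieces differ in at most 4g elements. The same holds for v and M₂.

**Proof:** We first show that, after a refinement with threshold θ, every later move on the elements concerned is at most θ/n³. The same will hold for 4n times every later gap bound.

Suppose the refinement is a Step 2 with bound δ > τ. Later gap bounds are set in Step 5, in Step 6, or for a new piece. A target τ′ used in Step 6 is at most τ if it belongs to an enclosing phase. Otherwise it is at most n⁷ times the bound at the preceding Step 2. By induction, every later gap bound is at most n^{10(ℓ+4)}δ = θ/n¹⁰, and after division by Λ² every later Step 2 has bound at most δ. This gives the assertion.

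For a refinement in Step 6(b), the two pieces start with bounds at most 4n⁴θⱼ = 4θ/n⁶. This covers their next Step 1, and the previous case covers the rest.

The final use of Lemma 2 obeys the same estimates. It moves u by at most the target on the piece containing the hub, and by at most 2n²δ on a piece split off at bound δ. It does not move u on a finished piece.

Now trace the computation backward, constructing the required vector u* and following the spread of u* − u on each piece.

- A move increases the spread by at most twice its size.
- At a discard, choose u*(e) so that the spread does not increase.
- At a split of loss f⁺(S), add a constant on S so that the least value of u* − u there exceeds its greatest value outside by 4nδ. Do the reverse for f⁻(S). The new spread is the sum of the two spreads and 4nδ.

Adding constants does not disturb the conditions already arranged within either part.

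By Theorem 2 there are at most n² such events. So at a refinement the spread of u* − u is at most 2θ/n. Put v* = w − u*. At a refinement or split, v* − v differs from −(u* − u) by at most nδ. All the hypotheses of Lemma 4 hold, and we add up its bounds. □

**Theorem 4:** The total loss of the algorithm is Õ(n/N).

**Proof:** Consider a Step 6, and let g be the loss incurred by the preceding inner call. For the analysis only, apply Theorem 3 to that call, normalizing so that the piece containing its hub is not shifted. We obtain a splitting (u*, v*) of w′ that equals (α, β) outside W′.

Every maximum base is greedy for some order. So each best pair of the matroids of Step 4 is within O(g) elements of a best pair of the direct sum of the pieces, and conversely. In particular, the former have a best pair of imbalance O(g) on W′.

Apply Theorem 1 with U = U⁺, using the minimality of f⁺(U⁺) in an inner call and (2) in an outer call. For every subset S of the current W, it follows that the current piece has a best pair for (u*, v*) with

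z(S) ≥ −O(g) − σ(S).

Here σ(S) = 0 in an inner call and σ(S) = (|S| + κ)/N in an outer call.

On this piece, (u*, v*) is within 2τ′ of the algorithm's splitting. Its best pairs are therefore pairs of every refinement considered in Step 6. With the mirror image of the argument, these refinements satisfy

f^±(S) ≥ −O(g) − σ(S) for all S ⊆ W.  (4)

In an inner call, Step 6 thus has loss O(g).

In an outer call with τ′ = 0, the loss is O(g + |E|/N). The call then ends, so the terms |E|/N sum to at most n/N.

In case (b), f⁺(S) − f⁻(E − S) is the difference of the two ranks, whose absolute value is at most g. So bⱼ₊₁ = −f⁺(Z) − f⁻(E − Z), and these two nonnegative terms differ by at most g. Applying (4) to the smaller side S gives bⱼ = O(g + (|S| + κ)/N). The discards raise f^± by at most bⱼ, so the split also has loss at most bⱼ. Every element of S is marked.

Finally, a split of U in Step 4 has loss at most 2|U|/N, and marks U.

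By Theorem 2 and its proof, all terms other than O(g) sum to Õ(n/N). The terms O(g) multiply a loss by a constant at each level of nesting. There are O(log log n) levels, so the overall factor is polylogarithmic. □

To finish, compute the splitting of Theorem 3 for the whole computation. Run the greedy algorithm in both input matroids, breaking ties in favor of the common bases of the final pieces. This gives a best pair of imbalance Õ(n/N). Lemma 2 turns it into a common base.

**Theorem 5:** For arbitrary real weights, weighted matroid intersection and problem (Pₖ) can be solved deterministically, in strongly polynomial time, with Õ(n^{7/4}) rank queries or with Õ(n^{11/6}) circuit queries. If a circuit query takes time c, the running time is Õ(n^{11/6}(n + c)), counting arithmetic operations at unit cost.

**Proof:** The output forms a best pair with itself, so it is optimal. The final augmentations take Õ(n²/N) queries.

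A phase uses Lemma 3 O(log² n) times, and m^{3/2} = O(κN√n). In an outer call we also have m = O(κN). Including Lemma 6, a phase therefore takes

Õ(κ(N√n + N³)) rank queries or Õ(κ(Nn^{2/3} + N⁵)) circuit queries.

The case κ = 0 has m = O(√n) and takes Õ(m√n) queries. For an inner call, this case and the initial Steps 1 and 2 fit within the bound of the calling phase. For outer calls they take Õ(Q(n)) queries in all. Theorem 2 and the choice of N now give the query bounds.

Lemma 5 takes Õ(m²) operations per phase, and the backward construction takes Õ(n²). All other work is Õ(n) per query allowed above. Outside the tree construction, numbers arise by additions and by multiplying or dividing by integers of polylogarithmic length. For rational input they therefore keep polynomial length, as do the edge lengths in Lemma 5. □

## 4. The Second Algorithm:

Theorem 5 does not exploit a small rank. In this section we use circuit queries and apply it to samples of E. The sampling follows Clarkson [1995], whose method Assadi [2024] and Quanrud [2024] used for approximate matching and matroid intersection. To obtain an exact answer, we stop the sampling early and use the next theorem.

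Delete all loops, and fix an optimal common base B* for the analysis.

**Theorem 6:** Given V ⊆ E and a heaviest common base B among those avoiding V, we can find an optimal common base in strongly polynomial time with O(n(1 + |B* ∩ V|)) circuit queries.

**Proof:** Put wₛ = w − sχ_V. Initially B is wₛ-optimal for large s.

Build the exchange digraph of (B, B), using 2n queries. For a closed walk C, let γ(C) be the weight of its nodes outside B minus that of its nodes in B, with multiplicity. Define ν(C) in the same way from χ_V.

We use Theorem 3 of Brezovec et al. [1985]. It states that B is wₛ-optimal exactly when no cycle is improving, that is, has γ(C) > sν(C). It also states that exchanging along an improving cycle gives a common base, provided no improving cycle uses a proper subset of its nodes.

The least s ≥ 0 for which B is optimal is therefore the maximum of 0 and the ratios γ(C)/ν(C) with ν(C) > 0. We compute it over closed walks of at most 2r arcs, by dynamic programming on the endpoints, the number of arcs and ν. If s = 0, stop.

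Otherwise choose a walk that attains the ratio with the fewest arcs. It is a cycle, since one of the cycles into which it decomposes also attains the ratio. For a parameter slightly below s, the improving cycles are exactly those that attain the ratio. So the exchange gives a common base. This base is wₛ-optimal and has more elements in V, and we repeat with it.

For s > 0, comparison with B* shows that a wₛ-optimal base has at most |B* ∩ V| elements in V. This bounds the number of repetitions. □

The algorithm has an integer parameter t ≥ 1. Give each element a multiplicity μ(e) = 1, and repeat the following round.

1. Draw Θ(rt log n) elements independently, in proportion to μ, and add the known common base. Solve the problem on this set, obtaining a common base B and a splitting (u, v) for which (B, B) is best.

2. For each e outside B, query its two fundamental circuits C₁(e) and C₂(e). Let V contain those e for which w(e) exceeds the minimum of u on C₁(e) − e plus the minimum of v on C₂(e) − e.

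3. If μ(V) ≤ μ(E)/t, call the round successful, record (B, V), and double μ on V.

After t successful rounds, choose one record uniformly at random and apply Theorem 6 to it.

**Theorem 7:** For arbitrary real weights, weighted matroid intersection can be solved exactly by a randomized algorithm whose expected number of circuit queries is

Õ(min{nr^{13/14}, n√r + n^{2/3}r^{4/3}}).

Its other work is strongly polynomial in expectation. The same holds for (Pₖ), with k in place of r.

**Proof:** The splitting extends to E − V with (B, B) still best. So every record satisfies the hypothesis of Theorem 6, and the output is optimal.

The set V avoids the sample. For a fixed B, it is determined by the signs of at most nr² affine functions u(x) + v(y) − w(e), in the 2r values of u and v on B. These have at most (2nr² + 1)^{2r} sign patterns, so only n^{O(r)} sets V can occur. A fixed set of multiplicity above μ(E)/t is missed by each draw with probability at most 1 − 1/t. By the union bound, with a large enough constant in the sample size, a round succeeds with probability at least 1/2.

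At the end, μ(E) ≤ n(1 + 1/t)^t < 3n. Each element thus lies in at most log₂(3n) recorded sets. For a random record, the expected size of B* ∩ V is at most r·log₂(3n)/t. If T is the number of queries needed to solve one sample, the expected total is

Õ(tT + nt + nr/t).

If n ≤ r^{39/35}, use Theorem 5 directly, since then n^{11/6} ≤ nr^{13/14}. Otherwise use it on the samples, with t = ⌈r^{1/14}⌉. Then tT = Õ(r^{57/28}), and r^{57/28} ≤ r^{143/70} ≤ nr^{13/14}.

For the other bound, solve each sample by O(r) applications of Lemma 2, so that T = Õ(r²t). Take t = ⌈min{√r, (n/r)^{1/3}}⌉. □
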